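# Sparse Birkhoff Extensions via Continuous Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Birkhoff extension of Nerem, Luo, Rafiey and Wang turns a function on permutations into a continuous function on doubly stochastic matrices. One evaluation may involve $(n-1)^2+1$ permutations, so implementations keep only the first few. We ask how few permutations a *continuous* extension can use while still approximately representing its argument. Discarding terms never works: every such truncation is discontinuous. If new permutations may be introduced, the best error with $K$ terms is $\Theta(nK^{1/p-1})$ in every entrywise $\ell_p$ norm, for $n\le K\le n^2/18$. In operator norm it is $\sqrt{n/K}$ up to one factor of $\log n$.

The last bound comes from our main result: spectral sparsification can be done continuously. There is a Lipschitz map sending every doubly stochastic matrix to one with $O(n\log^2 n/\varepsilon^2)$ nonzero entries, at operator-norm distance at most $\varepsilon$. The map solves a convex program with random costs, and a single draw of the costs works for all inputs. The same method gives $(1\pm\varepsilon)$-spectral sparsifiers of weighted graphs with $O(n\log^3 n/\varepsilon^2)$ edges that depend continuously on the weights. No sparsifier that outputs subgraphs can have this property.

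## 1 Introduction

One way to optimize a function $f$ on the set $\mathcal P_n$ of permutation matrices is to extend it to their convex hull $\mathcal D_n$ and use gradients. Nerem, Luo, Rafiey and Wang [16] do this with a Birkhoff decomposition $A=\sum_P\nu_P(A)P$ whose coefficients are continuous in $A$. The extension $F(A)=\sum_P\nu_P(A)f(P)$ is then continuous, and the best permutation in the decomposition has value at most $F(A)$.

A generic matrix requires $(n-1)^2+1$ terms. Each term costs one matching computation and one evaluation of $f$, and the main experiments in [16] use only the first five. This raises a question that, to our knowledge, has not been studied:

> How many terms does a Birkhoff extension need if its coefficients must stay continuous, but may represent $A$ only approximately?

Without continuity, few terms suffice. Sampling $O(\log n/\varepsilon^2)$ permutations from any decomposition gives error $\varepsilon$ both entrywise and in operator norm [23]. We show that continuity changes the answer by a factor of roughly $n$.

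### 1.1 Our work

**Truncation is discontinuous.** Consider any rule that keeps at most $(n-1)^2$ terms of a Birkhoff decomposition and reweights them. Its coefficients cannot be continuous (Thm. 2.3). This applies to the truncation in [16, App. J], for every score matrix. A sparse continuous rule must therefore use permutations outside the support of $A$.

**Lower and upper bounds.** The table gives the worst-case error with $K$ terms, for $n\le K\le n^2/18$. The last column is Cor. 2.9.

| Norm | Sampling (discontinuous) | Best continuous rule |
|---|---|---|
| largest entry | $O(\sqrt{\log n/K})$ | $\Theta(n/K)$ |
| Frobenius | $O(\sqrt{n/K})$ | $\Theta(n/\sqrt K)$ |
| operator | $O(\sqrt{\log n/K})$ | $\Omega(\sqrt{n/K})$ and $O(\log n\sqrt{n/K})$ |

For a fixed small error in operator norm, the number of terms thus drops from quadratic to nearly linear, and it cannot drop below linear.

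**Continuous spectral sparsification.** For the upper bounds we first replace $A$ by a nearby sparse matrix $B(A)$ and then apply the decomposition of [16]. In the entrywise norms, a linear program gives $B(A)$. The operator norm is harder. Small entries can add up to a large singular value, so thresholding fails, and spectral sparsifiers that select a subgraph are discontinuous.

We define $B(A)$ as the minimizer of a strongly convex function containing random costs (Thm. 2.6). Continuity follows from strong convexity. The main step is to prove that one draw of the costs makes the minimizer sparse for *every* input. The inputs have about $n^2$ degrees of freedom, which is too many for a union bound. We take the union bound over compressed dual solutions instead.

**Beyond permutations.** The argument extends to sums of rank-one positive semidefinite matrices, with multiplicative error (Thm. 3.1). In particular it applies to Laplacians of arbitrary weighted graphs.

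Our **main contributions** are:

- Spectral sparsifiers of nearly optimal size that are continuous functions of the input, for doubly stochastic matrices and for graphs.
- Continuous extensions of permutation functions, with rounding guarantees, that use nearly linearly many values of $f$ at each point.
- Lower bounds that match up to constants in all entrywise norms, and up to logarithms in operator norm.

### 1.2 Related work

**Extensions and approximate decompositions.** The closest work is [16], whose continuous decomposition we use as a subroutine. Karalias et al. [10] give almost-everywhere-differentiable decompositions for general polytopes and allow stopping at a prescribed error. Approximate Carathéodory theorems [4, 15] and approximate Birkhoff decompositions [24] bound the number of terms for each input separately. They do not make the coefficients continuous.

**Spectral sparsification.** Spectral sparsifiers were introduced in [21]. Sampling gives $O(n\log n/\varepsilon^2)$ edges [20], and the optimal size is $O(n/\varepsilon^2)$ [5, 3]. See [12] for recent deterministic algorithms. Reis and Rothvoss [17] obtain sparsity from convex programs with random data, drawing fresh randomness for each input and round. All of these constructions return subgraphs, so Prop. 3.2 rules out their continuity. Lipschitz graph algorithms in the sense of [11] control the distribution of a random output. We require the output itself to be continuous.

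**Nonlinear widths.** Our lower bound adapts the classical computation of topological widths of a cube; see [22, 13]. In the other direction, Cohen, DeVore, Petrova and Wojtaszczyk [6] bound stable widths by entropy numbers in Hilbert spaces. Their bounds for other Banach spaces lose a power of the number of parameters, and their encodings do not produce sparse matrices.

**Techniques.** Our use of memoryless perturbations is inspired by [9, 14]. Compressing a Gram matrix by random hyperplanes is standard [8]; see also [2]. Applying a union bound to a randomized approximation of each function is the idea behind margin bounds [18].

## 2 Sparse Birkhoff Extensions

This section states the results for doubly stochastic matrices. Proofs are in App. A.

### 2.1 Preliminaries

Throughout, $n\ge2$, $\varepsilon\in(0,1)$, and $C$ denotes an absolute constant that may change between statements. We write $\|\cdot\|_p$ for the entrywise $\ell_p$ norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a symmetric matrix $\Lambda$, the matrix $\Lambda_+$ is obtained by replacing its negative eigenvalues by zero. It is the projection of $\Lambda$ onto the positive semidefinite cone, and also the gradient of the convex function $\frac12\|\Lambda_+\|_F^2$.

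A score matrix $S$ is *identifying* if the numbers $\langle S,P\rangle$, $P\in\mathcal P_n$, are distinct. We fix one. The *$S$-induced decomposition* repeatedly subtracts the largest possible multiple of the highest-scoring permutation supported on the remaining matrix.

**Theorem 2.1** ([16, Thms. 2.4 and 2.7]). *The $S$-induced decomposition writes every $A\in\mathcal D_n$ as a convex combination of permutation matrices. Its coefficients are Lipschitz functions of $A$.*

Every subtraction zeroes an entry. Hence the number of terms is at most the number of nonzero entries of $A$.

**Definition 2.2.** A *$K$-term rule* assigns to each $A\in\mathcal D_n$ a probability vector $\nu(A)$ on $\mathcal P_n$ with at most $K$ nonzero coordinates. Put $\bar\nu(A)=\sum_P\nu_P(A)P$. The *error* of the rule in a norm is $\sup_A\|A-\bar\nu(A)\|$. Let $e_K(\|\cdot\|)$ be the infimum of the errors of continuous $K$-term rules.

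Continuity of $\nu$ is equivalent to continuity of $F(A)=\sum_P\nu_P(A)f(P)$ for every $f$.

### 2.2 Limits of truncation

**Theorem 2.3.** *Let $\nu$ be a continuous $K$-term rule such that $\nu_P(A)>0$ implies $\operatorname{supp}P\subseteq\operatorname{supp}A$. Then $K\ge(n-1)^2+1$.*

Every permutation in a Birkhoff decomposition of $A$ satisfies this support condition. So, for $n\ge4$ and every $S$, the five-term truncation of the $S$-induced extension is discontinuous for some $f$.

Without the support condition, continuity still limits the accuracy.

**Theorem 2.4.** *If $n\le K\le n^2/18$ and $1\le p\le\infty$, then*
$$e_K(\|\cdot\|_p)\ge\tfrac1{18}\,nK^{1/p-1},\qquad e_K(\|\cdot\|_{\rm op})\ge\tfrac19\sqrt{n/K}.$$
*If $K\le n/2$, then $e_K(\|\cdot\|_\infty)\ge\frac12$ and $e_K(\|\cdot\|_{\rm op})\ge1$.*

For comparison, the matrix with all entries $1/n$ is within operator-norm distance $1$ of every $A\in\mathcal D_n$.

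### 2.3 Continuous sparsification

For entrywise error, the score matrix itself selects a sparse approximation. Put $\beta(t)=\max(t-\varepsilon,0)/(1-\varepsilon)$ and define
$$B_\infty(A)=\operatorname{argmax}\{\langle S,B\rangle:\ B\in\mathcal D_n,\ \ \beta(A_{ij})\le B_{ij}\le A_{ij}+\varepsilon\ \ \forall i,j\}.\tag{1}$$
This is a minimum-cost flow problem.

**Theorem 2.5.** *The maximizer in (1) is unique and Lipschitz in $A$. It has at most $4n/\varepsilon$ nonzero entries and satisfies $\|A-B_\infty(A)\|_\infty\le\varepsilon$. Moreover $B_\infty(P)=P$ for all $P\in\mathcal P_n$.*

For the operator norm we use random costs. Given an index set of size $m\ge2$, set
$$L=\lceil\log_2m\rceil+2,\qquad s=\varepsilon/2,\qquad\delta=s/L,\qquad c_e=\delta(L-\gamma_e).\tag{2}$$
Here the $\gamma_e$ are independent, with $\Pr[\gamma_e=j]=2^{-j-1}$ for $j=0,1,\dots$. Each step of $\delta$ downwards in cost is half as likely as the previous one.

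Take the indices to be the $m=n^2$ entries of a matrix. Let $D(B)$ be the $2n\times2n$ diagonal matrix that lists the row sums, and then the column sums, of $(c_{ij}B_{ij})$. With $\kappa=s/(3n)$, define
$$H(Z)=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\Lambda(A,B)=H(A-B)+D(B)-sI,$$
$$B_{\rm op}(A)=\operatorname*{argmin}_{B\in\mathcal D_n}\ \tfrac12\|\Lambda(A,B)_+\|_F^2+\kappa\Big(\langle c,B\rangle+\tfrac\delta2\|B\|_F^2\Big).\tag{3}$$
The objective is strongly convex, so the minimizer is unique.

**Theorem 2.6** (Continuous spectral sparsification). *With probability at least $3/4$ over $c$, the following hold simultaneously for all $A,A'\in\mathcal D_n$:*

1. $\|A-B_{\rm op}(A)\|_{\rm op}\le\varepsilon$;
2. $\|B_{\rm op}(A)-B_{\rm op}(A')\|_F\le\varepsilon^{-1}\sqrt{6nL}\,\|A-A'\|_F$;
3. *$B_{\rm op}(A)$ has at most $Cn\log^2n/\varepsilon^2$ nonzero entries.*

Placing the costs inside $\Lambda$ is important. It multiplies the cost of an entry by the dual weight of its row and column, so the costs remain significant however unevenly that weight is distributed.

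The optimality conditions of (3) produce a vector $T$ that never exceeds $c+\delta$ and reaches $c$ on the support of the minimizer. For a fixed $T$, a cost that lies close to $T_e$ had a constant chance of lying well below it. Thus $T$ is unlikely to touch many costs without crossing one. The next lemma makes this uniform in $T$.

For $\mathcal F\subseteq\mathbb R^m$, let $N(\mathcal F)$ be the number of distinct arrays
$$\big(\operatorname{sign}(\varphi_e-t\delta)\big)_{e\in[m],\ t\in\{3,\dots,L+3\}},\qquad\varphi\in\mathcal F.$$
We say that $\mathcal F$ *tracks* $T\in\mathbb R^m$ if there is a random element $\varphi$ of $\mathcal F$ such that
$$\Pr\big[|\varphi_e-T_e|\ge r\delta\big]\le64^{-r}\qquad\text{for every }e\text{ and every real }r\ge1.\tag{4}$$

**Lemma 2.7** (Few contacts). *Fix a nonempty $\mathcal F\subseteq\mathbb R^m$. With probability at least $3/4$, the costs (2) lie in $[0,s]$ and have the following property. Every $T$ that is tracked by $\mathcal F$ and satisfies $T_e\le c_e+\delta$ for all $e$ also satisfies*
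$$\#\{e:T_e\ge c_e\}\le2400\ln(8N(\mathcal F)).$$

The vector $T$ may depend on $c$. Also, (4) concerns one coordinate at a time, so no member of $\mathcal F$ needs to be uniformly close to $T$.

### 2.4 Properties of the sparse extension

Applying Thm. 2.1 to the sparse matrices gives the desired rules.

**Theorem 2.8.** *There are Lipschitz rules with $\nu_P(P)=1$ for all $P\in\mathcal P_n$ that have, respectively,*

1. *at most $4n/\varepsilon$ terms and error at most $\varepsilon$ in $\|\cdot\|_\infty$;*
2. *at most $Cn\log^2n/\varepsilon^2$ terms and error at most $\varepsilon$ in $\|\cdot\|_{\rm op}$.*

**Corollary 2.9.** *For $n\le K\le n^2/18$ and $1\le p\le\infty$,*
$$\tfrac1{18}\,nK^{1/p-1}\le e_K(\|\cdot\|_p)\le4nK^{1/p-1},$$
$$\tfrac19\sqrt{n/K}\le e_K(\|\cdot\|_{\rm op})\le C\log n\,\sqrt{n/K}.$$

Let $F(A)=\sum_P\nu_P(A)f(P)$ for either rule in Thm. 2.8. The following analogues of the guarantees in [16] hold.

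**Property 1.** *$F$ agrees with $f$ on $\mathcal P_n$, is Lipschitz, and is differentiable almost everywhere.*

**Property 2.** *The best permutation in the support of $\nu(A)$ has value at most $F(A)$, and $\min F=\min f$. Every minimizer of $F$ is within $\varepsilon$ of $\operatorname{Conv}(\operatorname{argmin}f)$ in the corresponding norm.*

## 3 Beyond Permutations

Fix nonzero vectors $v_1,\dots,v_m\in\mathbb R^d$, with $m\ge2$. For $w\in\mathbb R^m_{\ge0}$ write $M(w)=\sum_ew_ev_ev_e^T$.

**Theorem 3.1.** *There is a continuous map $\sigma:\mathbb R^m_{\ge0}\to\mathbb R^m_{\ge0}$ such that, for every $w$, the vector $\sigma(w)$ has at most $Cd\log^3m/\varepsilon^2$ nonzero coordinates and*
$$(1-\varepsilon)M(w)\preceq M(\sigma(w))\preceq(1+\varepsilon)M(w).$$

Take the $v_e$ to be the signed incidence vectors of all edges of the complete graph on $n$ vertices. Then $M(w)$ is the Laplacian, and $\sigma(w)$ is a spectral sparsifier with $O(n\log^3n/\varepsilon^2)$ edges. Continuity holds everywhere, including at weights where the graph becomes disconnected.

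The sparsifier may use edges that are absent from the input. This is unavoidable.

**Proposition 3.2.** *Let $\sigma:\mathbb R^m_{\ge0}\to\mathbb R^m_{\ge0}$ be continuous, with $\emptyset\ne\operatorname{supp}\sigma(w)\subseteq\operatorname{supp}w$ for all $w\ne0$. Then some $\sigma(w)$ has $m$ nonzero coordinates.*

The proofs are in App. B.

## 4 Concluding remarks

A continuous Birkhoff extension with small constant error needs $n^{1+o(1)}$ terms in the largest-entry and operator norms, and this many suffice. We have not closed the logarithmic gap in operator norm. In particular, we do not know whether the $O(n/\varepsilon^2)$ bound of [5] can be attained continuously.

Our results concern the number of terms, and we report no experiments. Program (1) can be solved exactly in polynomial time. Program (3) is smooth and strongly convex, so standard methods approximate its minimizer, but we give no exact algorithm for it. We also have no explicit choice of the costs. Finally, the polynomial Lipschitz bound in Thm. 2.6 is for the sparse matrix. The Lipschitz constant of the coefficients also involves that of Thm. 2.1, which we do not estimate.

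## Appendix A. Deferred Proofs

We use Warren's bound in the following form [25, 1]. If $\mu\ge\eta$, then $\mu$ real polynomials of degree at most $2$ in $\eta$ variables realize at most $(16e\mu/\eta)^\eta$ sign vectors in $\{-1,0,1\}^\mu$.

We also use a standard consequence of Brouwer's theorem.

**Lemma A.1.** *Let $Q$ be a polytope and let $g:Q\to Q$ be continuous. If $g(x)$ always lies in the smallest face containing $x$, then $g$ is onto.*

*Proof.* Fix $y\in Q$. Let $x$ be a fixed point of $x\mapsto\operatorname{proj}_Q(x+y-g(x))$, and put $\xi=y-g(x)$. Then $x$ maximizes $\langle\xi,\cdot\rangle$ over $Q$. The maximizers form a face, which therefore contains $g(x)$. Hence $\|\xi\|^2=\langle\xi,y\rangle-\langle\xi,g(x)\rangle\le0$. ∎

### Proof of Thm. 2.3

The smallest face of $\mathcal D_n$ containing $A$ consists of the matrices supported in $\operatorname{supp}A$. By Lemma A.1, $\bar\nu$ is onto. Its image lies in a finite union of polytopes of dimension at most $K-1$. Since $\dim\mathcal D_n=(n-1)^2$, the claim follows. ∎

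### Proof of Thm. 2.4

Let $d\le n$ be a positive even integer. Let $A_0$ be block diagonal, with $\lfloor n/d\rfloor$ blocks of size $d\times d$ and entries $1/d$, followed by an identity block on the remaining indices. Partition the $d\times d$ blocks into $m=\lfloor n/d\rfloor d^2/4$ disjoint $2\times2$ tiles. Let $E_t$ equal $\frac1d\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on tile $t$ and zero elsewhere. Then
$$A(x)=A_0+\sum_tx_tE_t\in\mathcal D_n\qquad\text{for all }x\in[-1,1]^m.$$

Suppose $K\le m$, and let $\nu$ be a continuous $K$-term rule. Define
$$g_t(x)=\frac{\langle\bar\nu(A(x))-A_0,E_t\rangle}{\|E_t\|_F^2}.$$
The image of $g$ lies in a finite union $U$ of affine subspaces of dimension at most $K-1$. The points that agree with some point of $U$ in at least $K$ coordinates form a finite union of proper affine subspaces of $\mathbb R^m$. Choose $y$ outside this union, with $\|y\|_\infty\le\eta$.

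Clip each coordinate of $x+y-g(x)$ to $[-1,1]$. The resulting self-map of the cube has a fixed point $x$. At least $m-K+1$ indices satisfy $g_t(x)\ne y_t$. For each of them $x_t=\operatorname{sign}(y_t-g_t(x))$, and so $|g_t(x)-x_t|\ge1-\eta$. Letting $\eta\to0$ and using compactness, we find an $x$ with $|g_t(x)-x_t|\ge1$ for at least $m-K+1$ indices.

Put $\Delta=\bar\nu(A(x))-A(x)$. For each such index, $|\langle\Delta,E_t\rangle|\ge\|E_t\|_F^2=4/d^2$. Thus the four entries of $\Delta$ on tile $t$ have mean absolute value at least $1/d$, and
$$\|\Delta\|_p\ge\big(4(m-K+1)\big)^{1/p}/d.$$

If $n\le K\le n^2/18$, take $d$ to be the least even integer that is at least $16K/n$. Then $d\le18K/n\le n$ and $m\ge nd/8\ge2K$. Hence $\|\Delta\|_p\ge(4K)^{1/p}n/(18K)$. The operator-norm bound follows from $\|\Delta\|_{\rm op}\ge\|\Delta\|_F/\sqrt n$.

If $K\le n/2$, take $d=2$, so that $m=\lfloor n/2\rfloor\ge K$. Then $\|\Delta\|_\infty\ge\frac12$. Each $E_t$ is now an outer product of unit vectors, so $\|\Delta\|_{\rm op}\ge\max_t|\langle\Delta,E_t\rangle|\ge1$. ∎

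### Proof of Thm. 2.5

On $[0,1]$ we have $t-\varepsilon\le\beta(t)\le t$, and $\beta(1)=1$. Hence $A$ is feasible, every feasible point is within $\varepsilon$ of $A$ entrywise, and $P$ is the only feasible point when $A=P$.

View the entries as edges of the complete bipartite graph. A cycle with alternating signs defines a matrix $Z$ with zero row and column sums. Such a $Z$ is a difference of two distinct permutation matrices, so $\langle S,Z\rangle\ne0$.

Suppose $B\ne B'$ are both optimal. Since $B'-B$ has zero row and column sums, it contains an alternating cycle $Z$ whose signs agree with its own. Both $B+tZ$ and $B'-tZ$ are feasible for small $t>0$. One of them has a larger score, a contradiction. So the maximizer is unique.

For a linear program with fixed objective and constraint matrix, the optimal set is Lipschitz in the right-hand side wherever it is nonempty [19, Thm. 10.5]. The right-hand side of (1) is Lipschitz in $A$, so $B_\infty$ is Lipschitz.

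The entries strictly between their two bounds contain no cycle, since moving along it in one direction would increase the score. There are thus at most $2n-1$ of them. A nonzero entry at its lower bound has $A_{ij}>\varepsilon$, and an entry at its upper bound has $B_{ij}\ge\varepsilon$. There are at most $n/\varepsilon$ entries of each kind. The total is at most $4n/\varepsilon$. ∎

### Proof of Lemma 2.7

Write $N=N(\mathcal F)$. For integers $y$, define
$$\psi(y)=\begin{cases}4^y/8,&y\le0,\\-1,&y\ge1.\end{cases}$$

*Step 1: an exponential moment.* We claim that $\mathbb E\,e^{\psi(\gamma_e-g)}\le1$ for every integer $g\ge-1$. For $g=-1$ this is clear. For $g\ge0$, let $q=\Pr[\gamma_e>g]=2^{-g-1}$. Then $\Pr[\gamma_e=g+y]\le q2^{-y}$ for all $y\le0$. Since $e^t-1\le2t$ on $[0,1]$,
$$\mathbb E\,e^{\psi(\gamma_e-g)}-1\le\frac q4\sum_{y\le0}2^y-(1-e^{-1})q=\big(e^{-1}-\tfrac12\big)q<0.$$

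*Step 2: the good event.* For $\varphi\in\mathcal F$, let $g_e(\varphi)$ be the integer $\lceil L-\varphi_e/\delta\rceil+2$, clipped to $[-1,L]$. The vector $g(\varphi)$ is determined by the sign array of $\varphi$, so it takes at most $N$ values. By independence, Step 1, Markov's inequality and a union bound, with probability at least $7/8$ we have
$$\sum_e\psi\big(\gamma_e-g_e(\varphi)\big)\le\ln(8N)\qquad\text{for all }\varphi\in\mathcal F.\tag{5}$$
Also $\Pr[\max_e\gamma_e>L]\le m2^{-L-1}\le1/8$. Fix an outcome for which (5) holds and all $\gamma_e\le L$. Then all costs lie in $[0,s]$.

*Step 3: averaging over the approximation.* Let $T$ be as in the lemma, and let $\varphi$ be a random element of $\mathcal F$ satisfying (4). Put
$$u_e=1+\frac{c_e-T_e}{\delta}\ge0,\qquad y_e=\gamma_e-\Big\lceil L-\frac{\varphi_e}{\delta}\Big\rceil-2.$$
Because $0\le\gamma_e\le L$, clipping cannot decrease $\psi$. Indeed, clipping at $-1$ leaves $\psi$ equal to $-1$, and clipping at $L$ increases a nonpositive argument while keeping it nonpositive. So $\psi(\gamma_e-g_e(\varphi))\ge\psi(y_e)$.

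Let $\zeta_e=(\varphi_e-T_e)/\delta$. Substituting $\gamma_e=L-c_e/\delta$ gives
$$\zeta_e-u_e-2<y_e\le\zeta_e-u_e-1.$$
With probability at least $63/64$ we have $|\zeta_e|<1$. In that case $-u_e-3<y_e\le0$, so $\psi(y_e)\ge4^{-u_e}/512$. On the other hand, $\psi(y_e)$ is negative only if $y_e\ge1$, which requires $\zeta_e\ge u_e+2$. By (4), this has probability at most $64^{-u_e-2}\le4^{-u_e}/4096$. Therefore
$$\mathbb E_\varphi\,\psi(y_e)\ge\Big(\frac{63}{64\cdot512}-\frac1{4096}\Big)4^{-u_e}\ge\frac{4^{-u_e}}{600}.$$
Averaging (5) over $\varphi$ yields $\sum_e4^{-u_e}\le600\ln(8N)$. Every index with $T_e\ge c_e$ has $u_e\le1$ and contributes at least $1/4$ to this sum. ∎

### Proof of Thm. 2.6

*The family.* Let $k=\lceil25/\delta^2\rceil$. Let $\mathcal F$ consist of all matrices
$$\varphi_{ij}=\frac{2x_iy_j\cos\big(\pi\,d_H(\alpha_i,\tau_j)/k\big)+a_i+b_j}{x_i^2+y_j^2}.$$
Here $x,y\in\mathbb R^n_{>0}$, $a,b\in\mathbb R^n$, $\alpha_i,\tau_j\in\{\pm1\}^k$, and $d_H$ is Hamming distance.

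There are $2^{2nk}$ choices of the strings. For each choice, the sign of $\varphi_{ij}-t\delta$ is the sign of a quadratic polynomial in the $4n$ variables $x,y,a,b$. There are $n^2(L+1)$ such polynomials, so Warren's bound gives
$$\ln N(\mathcal F)\le2nk\ln2+4n\ln\big(4en(L+1)\big)=O(n\log^2n/\varepsilon^2).$$
This family does not depend on $A$ or $c$. Fix costs for which the conclusion of Lemma 2.7 holds. Write $\Phi_A$ for the objective in (3), and put $B=B_{\rm op}(A)$, $\Lambda=\Lambda(A,B)$ and $X=\Lambda_+$.

*Accuracy.* The diagonal entries of $D(A)$ are at most $s$, so $\Lambda(A,A)\preceq0$. Hence
$$\Phi_A(B)\le\Phi_A(A)\le\kappa n(s+\delta/2)\le s^2/2.$$
All terms of $\Phi_A(B)$ are nonnegative, so $\|X\|_F\le s$ and $\Lambda\preceq sI$. Since $D(B)\succeq0$, we obtain $H(A-B)\preceq2sI$. The largest eigenvalue of $H(Z)$ is $\|Z\|_{\rm op}$, which proves part 1.

*Continuity.* Let $B',\Lambda',X'$ correspond to $A'$, and put $\mathcal L(Z)=D(Z)-H(Z)$. Then $\nabla\Phi_A(B)=\mathcal L^*(X)+\kappa c+\kappa\delta B$. Adding the first-order optimality inequalities for $B$ and $B'$ gives
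$$\langle X-X',\mathcal L(B-B')\rangle+\kappa\delta\|B-B'\|_F^2\le0.$$
We have $\mathcal L(B-B')=\Lambda-\Lambda'-H(A-A')$. Also $\langle X-X',\Lambda-\Lambda'\rangle\ge\|X-X'\|_F^2$, because $\Lambda\mapsto\Lambda_+$ is the projection onto a convex set. Thus
$$\kappa\delta\|B-B'\|_F^2\le\langle X-X',H(A-A')\rangle-\|X-X'\|_F^2\le\tfrac14\|H(A-A')\|_F^2=\tfrac12\|A-A'\|_F^2.$$
Since $\kappa\delta=\varepsilon^2/(12nL)$, part 2 follows.

*Sparsity.* Put $Y=X+\frac\kappa2I$, which is positive definite, and write $j'=n+j$. Then
$$\frac{\partial\Phi_A}{\partial B_{ij}}=-2Y_{ij'}+c_{ij}(Y_{ii}+Y_{j'j'})+\kappa\delta B_{ij}.$$
By the Karush–Kuhn–Tucker conditions, there are $a,b\in\mathbb R^n$ such that this derivative is at least $a_i+b_j$, with equality when $B_{ij}>0$. Define
$$T_{ij}=\frac{2Y_{ij'}+a_i+b_j}{Y_{ii}+Y_{j'j'}}.$$
The denominator is at least $\kappa$, and $0\le B_{ij}\le1$. Hence $T_{ij}\le c_{ij}+\delta$ for all entries, and $T_{ij}\ge c_{ij}$ whenever $B_{ij}>0$.

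It remains to show that $\mathcal F$ tracks $T$. Write $Y$ as the Gram matrix of vectors $p_1,\dots,p_n,q_1,\dots,q_n$. Put $x_i=\|p_i\|$ and $y_j=\|q_j\|$, and let $\theta_{ij}$ be the angle between $p_i$ and $q_j$. Draw $k$ independent standard Gaussian vectors. Let $\alpha_i$ and $\tau_j$ record the signs of their inner products with $p_i$ and $q_j$. Together with $a$ and $b$, these data define a random $\varphi\in\mathcal F$.

The distance $d_H(\alpha_i,\tau_j)$ is binomial with parameters $k$ and $\theta_{ij}/\pi$. Since $2x_iy_j\le x_i^2+y_j^2$ and cosine is $1$-Lipschitz,
$$|\varphi_{ij}-T_{ij}|\le\big|\pi\,d_H(\alpha_i,\tau_j)/k-\theta_{ij}\big|.$$
For $r\ge1$, Hoeffding's inequality gives
$$\Pr\big[|\varphi_{ij}-T_{ij}|\ge r\delta\big]\le2e^{-2kr^2\delta^2/\pi^2}\le2e^{-5r}\le64^{-r}.$$
Lemma 2.7 now bounds the support of $B$ by $2400\ln(8N(\mathcal F))$. This proves part 3. ∎

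### Proof of Thm. 2.8

For part 1, let $\nu(A)$ be the $S$-induced decomposition of $B_\infty(A)$, and apply Thms. 2.1 and 2.5.

For part 2, fix costs as in Thm. 2.6. Let $\nu^0(A)$ be the $S$-induced decomposition of $B_{\rm op}(A)$. It is Lipschitz and has the required error and number of terms. To make it exact at permutations, put
$$\chi_P(A)=\max\big(0,\,1-\|A-P\|_F/\varepsilon\big),\qquad\nu_P(A)=\chi_P(A)+\Big(1-\sum_Q\chi_Q(A)\Big)\nu^0_P(A).$$
Distinct permutation matrices are at Frobenius distance at least $2$, so at most one $\chi_P(A)$ is nonzero. Thus $\nu$ is a Lipschitz rule with at most one additional term, and $\nu_P(P)=1$. Its barycenter is a convex combination of matrices within operator-norm distance $\varepsilon$ of $A$. ∎

### Proof of Cor. 2.9

The lower bounds are Thm. 2.4. If $K>4n$, use Thm. 2.8(1) with $\varepsilon=4n/K$. Otherwise use a constant one-term rule. In both cases $\Delta=A-\bar\nu(A)$ satisfies $\|\Delta\|_\infty\le4n/K$ and $\|\Delta\|_1\le2n$. Hence
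$$\|\Delta\|_p\le\|\Delta\|_1^{1/p}\|\Delta\|_\infty^{1-1/p}\le4nK^{1/p-1}.$$
For the operator norm, use Thm. 2.8(2) with $\varepsilon^2=Cn\log^2n/K$ if this is less than $1$. Otherwise a constant rule, whose error is at most $2$, suffices. ∎

### Proof of Properties 1 and 2

Property 1 follows from Thm. 2.8 and Rademacher's theorem. The value $F(A)$ is an average of $f$ over the support of $\nu(A)$, which gives the rounding guarantee. Together with $F(P)=f(P)$, it gives $\min F=\min f$. If $A$ minimizes $F$, then every permutation in that support minimizes $f$. Hence $\bar\nu(A)\in\operatorname{Conv}(\operatorname{argmin}f)$, and this point is within $\varepsilon$ of $A$. ∎

## Appendix B. Sums of Rank-One Matrices

### Proof of Thm. 3.1

We may assume that the $v_e$ span $\mathbb R^d$. Use the parameters (2), and put $k=\lceil36/\delta^2\rceil$ and $\kappa=s/(3d)$. If $m\le2kd$, the identity map suffices, so assume $m>2kd$.

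*The family.* Let $\mathcal F$ consist of the vectors
$$\varphi_e=\frac{\|Vv_e\|^2-\|Uv_e\|^2}{\|Vv_e\|^2+\|Uv_e\|^2},$$
where $U,V\in\mathbb R^{k\times d}$ make all denominators positive. Warren's bound, applied to $m(L+1)$ quadratics in $2kd$ variables, gives
$$\ln N(\mathcal F)=O(kd\log m)=O(d\log^3m/\varepsilon^2).$$
Fix costs for which the conclusion of Lemma 2.7 holds for this family.

*The map.* Given $w$, write $M=M(w)$. Let $\Pi$ be the orthogonal projection onto its range, and let $J(w)=\{e:v_e\in\operatorname{range}M\}$. For $e\in J(w)$, put
$$R_e=v_e^TM^\dagger v_e,\qquad z_e=(M^\dagger)^{1/2}v_e/\sqrt{R_e},$$
where $M^\dagger$ is the pseudoinverse. These $z_e$ are unit vectors. For the other indices put $z_e=0$. For $x\in\mathbb R^m_{\ge0}$, define
$$\Lambda_1(x)=\sum_e(1+c_e)x_ez_ez_e^T-(1+s)\Pi,\qquad\Lambda_2(x)=(1-s)\Pi-\sum_e(1-c_e)x_ez_ez_e^T,$$
$$\Phi_w(x)=\tfrac12\|\Lambda_1(x)_+\|_F^2+\tfrac12\|\Lambda_2(x)_+\|_F^2+\kappa\sum_e\Big(c_ex_e+\tfrac\delta4x_e^2\Big).$$
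This function is strongly convex. Let $x=x(w)$ be its minimizer over $\mathbb R^m_{\ge0}$, which vanishes outside $J(w)$. Set $\sigma_e(w)=x_e/R_e$ on $J(w)$ and $\sigma_e(w)=0$ elsewhere.

*Accuracy.* Put $x^0_e=w_eR_e$ on $J(w)$ and $x^0_e=0$ elsewhere. Then $\sum_ex^0_ez_ez_e^T=\Pi$, so $x^0_e\le1$ and $\sum_ex^0_e\le d$. Both $\Lambda_1(x^0)$ and $\Lambda_2(x^0)$ equal $\sum_ec_ex^0_ez_ez_e^T-s\Pi\preceq0$. Hence
$$\Phi_w(x)\le\Phi_w(x^0)\le\kappa d(s+\delta/4)\le s^2/2.$$
It follows that $\Lambda_1(x)\preceq s\Pi$ and $\Lambda_2(x)\preceq s\Pi$. Since the costs are nonnegative,
$$(1-\varepsilon)\Pi\preceq\sum_ex_ez_ez_e^T\preceq(1+\varepsilon)\Pi.$$
Multiplying on both sides by $M^{1/2}$ gives the required approximation. The upper bound also shows that $x_e\le2$.

*Continuity.* Let $w^t\to w$, and mark the corresponding objects with $t$. It suffices to show that every subsequence has a further subsequence along which $\sigma(w^t)\to\sigma(w)$.

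We have $M_t\succeq(1-o(1))M$, because $w^t_e\ge(1-o(1))w_e$ for every $e$. In particular, $\operatorname{range}M_t\supseteq\operatorname{range}M$ for large $t$. Pass to a subsequence on which $J(w^t)$ is a fixed set $J'\supseteq J(w)$, and on which $z^t_e$, $\Pi_t$ and $x^t$ converge to $z^*_e$, $\Pi^*$ and $x^*$. For $e\in J'$, let $\xi^t_e=(M_t^\dagger)^{1/2}v_e$. Then $M_t^{1/2}\xi^t_e=v_e$ and $\|\xi^t_e\|^2=R^t_e$. There are two cases.

- Let $e\in J(w)$. The formula $R_e=\sup_y(2\langle v_e,y\rangle-y^TMy)$ gives $\limsup R^t_e\le R_e$. Every limit point of $\xi^t_e$ thus solves $M^{1/2}\xi=v_e$ and has $\|\xi\|^2\le R_e$. It must be the minimum-norm solution $(M^\dagger)^{1/2}v_e$. Hence $R^t_e\to R_e$ and $z^*_e=z_e$.
- Let $e\in J'\setminus J(w)$. A bounded subsequence of $\xi^t_e$ would put $v_e$ in the range of $M$, so $R^t_e\to\infty$. Then $M_t^{1/2}z^t_e=v_e/\sqrt{R^t_e}\to0$, and so $z^*_e\in\ker M$.

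The objective is jointly continuous in $x$, the $z_e$ and $\Pi$. Therefore $x^*$ minimizes the objective formed from $z^*$ and $\Pi^*$. For these data, $\Lambda_1$ and $\Lambda_2$ are block diagonal with respect to $\operatorname{range}M\oplus\ker M$. The first blocks are exactly those for $w$ and involve only the coordinates in $J(w)$. The second blocks involve only the other coordinates.

The objective thus splits into two independent parts, and uniqueness gives $x^*_e=x_e(w)$ on $J(w)$. So $\sigma_e(w^t)\to\sigma_e(w)$ on $J(w)$. On $J'\setminus J(w)$ we have $\sigma_e(w^t)\le2/R^t_e\to0$, and outside $J'$ the coordinates are zero. This proves continuity.

*Sparsity.* The vectors with at most a given number of nonzero coordinates form a closed set. By continuity, it is enough to treat strictly positive $w$, for which $M$ is invertible. Put
$$Y_i=\Lambda_i(x)_++\tfrac\kappa2I\quad(i=1,2),\qquad p_e=z_e^TY_1z_e,\qquad q_e=z_e^TY_2z_e.$$
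Then $p_e+q_e\ge\kappa$, and
$$\frac{\partial\Phi_w}{\partial x_e}=p_e-q_e+c_e(p_e+q_e)+\tfrac12\kappa\delta x_e.$$
This derivative is nonnegative, and it vanishes when $x_e>0$. Define $T_e=(q_e-p_e)/(q_e+p_e)$. Since $x_e\le2$, we have $T_e\le c_e+\delta$ for all $e$, and $T_e\ge c_e$ on the support of $x$.

To track $T$, let $G_1,G_2$ be independent $k\times d$ standard Gaussian matrices. Take
$$U=G_1Y_1^{1/2}M^{-1/2},\qquad V=G_2Y_2^{1/2}M^{-1/2}.$$
Then $\|Uv_e\|^2=kR_ep_e\rho_1$ and $\|Vv_e\|^2=kR_eq_e\rho_2$, where each $\rho_i$ is distributed as $\chi^2_k/k$. The identity $(q-p)/(q+p)=\tanh(\frac12\ln(q/p))$ gives
$$|\varphi_e-T_e|\le\max(|\ln\rho_1|,|\ln\rho_2|).$$

The chi-square Chernoff bound (see [7]) states that
$$\Pr[|\ln\rho_i|\ge t]\le2e^{-k\omega(t)/2},\qquad\omega(t)=e^{-t}-1+t.$$
The function $\omega$ is convex and vanishes at $0$. Hence $\omega(r\delta)\ge r\omega(\delta)\ge r\delta^2/3$ for $r\ge1$, and
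$$\Pr\big[|\varphi_e-T_e|\ge r\delta\big]\le4e^{-kr\delta^2/6}\le4e^{-6r}\le64^{-r}.$$
So $\mathcal F$ tracks $T$, and Lemma 2.7 bounds the support of $\sigma(w)$ by $O(d\log^3m/\varepsilon^2)$. ∎

### Proof of Prop. 3.2

The map $w\mapsto\sigma(w)/\|\sigma(w)\|_1$ is continuous on the probability simplex and sends each point into its smallest face. By Lemma A.1, its image contains the uniform vector. ∎
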